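# How Much Solidarity Survives Experience Rating? A Ruin-Theoretic Limit on α-Fair Insurance Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-fair pricing framework of Zhang, Liu and Shi bounds the ratio of premiums across protected groups and requires every risk class to pay for itself. It is a one-period framework. In practice policies are renewed, past claims become rating variables, and those claims reveal group membership. We determine how much cross-subsidy the framework can deliver over the whole life of a policy. We work at the population level, with $K$ groups, $0<\alpha<1$, arbitrary claim frequencies and dependence, and claim sizes controlled by a reference law $Z$. The largest possible expected lifetime cross-subsidy is finite if and only if $Z$ has finite variance. Up to factors depending only on α, it equals the expected maximum of $K$ independent copies of the maximal aggregate loss of a Cramér–Lundberg insurer with loss ratio α. For every $Z$ with finite variance, the ratio of the two quantities tends to one as $K\to\infty$. When the Lundberg coefficient λ is positive, each unit of cross-subsidy reveals at least λ nats about the protected attribute, and this rate is sharp. We also find the exact constant as $\alpha\uparrow1$ for any fixed group composition.

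## 1 Introduction

An actuarially fair premium charges each policyholder her own expected loss. A solidarity premium pools expected losses across protected groups. Zhang, Liu and Shi (2026) join the two by a parameter α. Within each risk class, the lowest premium must be at least α times the highest, and the class must cover its expected claims. The most accurate premium meeting both conditions is their α-Fair Individual Solvent Premium (α-FISP). A regulator is meant to choose α according to how much cross-subsidy is wanted.

That choice requires knowing what a given α delivers, and a one-period calculation can be misleading. Claims history is a standard non-sensitive rating variable. A group receives a subsidy only when its expected claims are high, and then its claims help to identify it. At each renewal the risk classes are refined, and the solvency requirement forbids transfers between them. The subsidy therefore erodes the pooling that finances it.

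This paper shows that the erosion is governed by classical ruin theory. Consider an auxiliary insurer with Poisson claim arrivals, claim sizes $Z$, and premium income equal to $1/\alpha$ times expected claims. Let $L$ be the largest amount by which its cumulative claims ever exceed its cumulative premiums. Now take all multi-period models with $K$ groups in which the share of expected loss above any retention is at most the corresponding share for $Z$. For $0<\alpha<1$ and $\mathbb EZ^2<\infty$, we prove that

$$
\sup_{\text{models}}\ \{\text{expected lifetime cross-subsidy of }\alpha\text{-FISP}\}=(1+o(1))\ \mathbb E\max(L_1,\dots,L_K)\qquad(K\to\infty),
$$

where the $L_k$ are independent copies of $L$. For every $K\ge2$, the two sides agree up to factors depending only on α. The right side does not involve the horizon, the claim frequency or the size of the risk gap between groups.

## 2 Related Work

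### 2.1 Fairness and Learning over Time

The α-fairness constraint is a form of individual fairness (Dwork et al., 2012). Static fairness guarantees can behave differently over time (Liu et al., 2018) or under composition (Dwork and Ilvento, 2019). In our setting the population does not change, and only the insurer's information does.

Bounding the cumulative advantage of an informed party by an entropy is a known method (Gossner, 2011). The closest result is that of Neyman (2013): the expected $\ell_1$ variation of a $T$-step martingale of posteriors is at most $\sqrt{2TH}$, where $H$ is the prior entropy. For bounded claims this gives a subsidy bound of order $\sqrt T$. Sason and Verdú (2016) give a sharp comparison of relative entropy with the $E_\gamma$ divergence, a one-sided relative of Lemma A.2 with a fixed threshold. Here both ends of the premium band depend on the population, and claims may have no exponential moments.

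For heavy tails we use an expected maximum of perturbed scores as a potential, an idea from follow-the-perturbed-leader algorithms (Kalai and Vempala, 2005). Our perturbation is the supremum of a random walk, which Darling, Liggett and Taylor (1972) used to solve stopping problems for a single walk. The role of the second moment for such suprema goes back to Kiefer and Wolfowitz (1956).

### 2.2 Fairness in Insurance Pricing

Credibility theory explains how experience rating learns individual risk (Bühlmann, 1967). Lindholm et al. (2022) show how permitted variables act as proxies for protected ones. Hansen, Weber and Wüthrich (2026) relate the group composition of tariff classes to the group transfers attainable in one period. Donahue and Barocas (2021) and Blier-Wong, Lauzier and Tsanakas (2026) study a different limit on solidarity, the threat that members leave the pool. Lim, Xu and Zhou (2026) develop fair pricing for long-term products. Clipped prices under a ratio constraint also arise in monopoly pricing (Xu et al., 2022). We know of no earlier determination of the total transfer under repeated fair pricing.

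### 2.3 Our Contribution

First, we identify the largest lifetime cross-subsidy for every reference claim law with finite mean, with no regularity condition on its tail (Theorem 4.2). Second, for light tails we find the sharp exchange rate between subsidy and information, which bounds how much claims history must be deleted to sustain a subsidy (Theorem 4.4). Third, under finite variance we find the exact constant near the solidarity end for a fixed set of groups, including two groups (Theorem 4.6).

## 3 Problem Formulation

### 3.1 Preliminaries

**Definition 3.1 (Experience-Rated Model).** A model consists of a sensitive attribute $D\in\{1,\dots,K\}$, increasing σ-fields $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, and integrable losses $Y_t\ge0$ such that $Y_t$ is $\mathcal F_{t+1}$-measurable.

The σ-field $\mathcal F_t$ holds the non-sensitive rating information at the start of period $t$. It includes past claims and may include anything else. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and

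$$
p_{k,t}=\mathbb P(D=k\mid\mathcal F_t),\qquad \mu_{k,t}=\mathbb E[Y_t\mid\mathcal F_t,D=k],\qquad \bar\mu_t=\mathbb E_tY_t .
$$

Thus $\mu_{k,t}$ is the actuarially fair premium and $\bar\mu_t$ is the solidarity premium. Within one period we drop $t$ and ignore groups with $p_k=0$. Entropy $H$ and mutual information $I$ are measured in nats.

### 3.2 α-Fairness and Cross-Subsidy

**Definition 3.2 (α-FISP; Zhang et al., 2026).** Let $0<\alpha\le 1$. A premium vector $f\in[0,\infty)^K$ is *α-fair* if $\min_kf_k\ge\alpha\max_kf_k$. It is *individually solvent* if $\sum_kp_kf_k\ge\bar\mu$. The α-FISP $f^*$ minimizes $\sum_kp_k(f_k-\mu_k)^2$ over all vectors with both properties.

**Definition 3.3 (Cross-Subsidy).** The cross-subsidy of $f$ is $\sum_kp_k(\mu_k-f_k)_+$. Let $s^*$ be the cross-subsidy of $f^*$. Let $s^\circ$ be the least cross-subsidy of an α-fair premium that breaks even, meaning $\sum_kp_kf_k=\bar\mu$. The lifetime cross-subsidies per policyholder are

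$$
S^*=\sum_{t\ge1}\mathbb Es_t^*,\qquad S^\circ=\sum_{t\ge1}\mathbb Es_t^\circ .
$$

So $S^*$ is what α-FISP delivers, and $S^\circ$ is what the regulation forces a zero-profit insurer to deliver. An insurer could voluntarily transfer more. Discounting would only lower both sums.

### 3.3 Claim Sizes and the Ruin Benchmark

Fix a reference claim size $Z>0$ with finite mean. Let $U$ have its integrated-tail law:

$$
\mathbb P(U>u)=\frac{\mathbb E(Z-u)_+}{\mathbb EZ},\qquad \tau:=\mathbb EU=\frac{\mathbb EZ^2}{2\,\mathbb EZ}\in(0,\infty].
$$

**Assumption 3.4 (Excess Loss Ratio).** For all $t$ and $u\ge0$, almost surely, $\mathbb E_t(Y_t-u)_+\le\bar\mu_t\,\mathbb P(U>u)$.

The assumption does not involve $D$. It holds with $Z\equiv b$ whenever losses are subject to a policy limit $b$ per period. It also holds if each period has at most one claim, of size distributed as $Z$, whose probability depends arbitrarily on the group and the history.

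Let $\overline S_K^{\,*}$ and $\overline S_K^{\,\circ}$ be the suprema of $S^*$ and $S^\circ$ over all models with $K$ groups that satisfy Assumption 3.4.

**Definition 3.5 (Ruin Benchmark).** For $0<\alpha<1$, let $L=U_1+\dots+U_N$. The $U_i$ are independent copies of $U$, and $N$ is independent of them with $\mathbb P(N=n)=(1-\alpha)\alpha^n$ for $n\ge0$. With independent copies $L_k$ of $L$, put

$$
\psi(u)=\mathbb P(L>u),\qquad m_K=m_K(\alpha)=\mathbb E\max_{k\le K}L_k,\qquad \lambda=\sup\{r\ge0:\alpha\,\mathbb Ee^{rU}\le1\}.
$$

We use the Pollaczek–Khinchine theorem in the following form (Asmussen and Albrecher, 2010, Chapters III–IV). Let $Z_i$ be copies of $Z$ and $\Gamma_i$ standard exponentials, all independent, and set

$$
R_j=\sum_{i\le j}\big(Z_i-\Gamma_i\,\mathbb EZ/\alpha\big).\tag{1}
$$

Then $\sup_{j\ge0}R_j$ has the law of $L$. The walk becomes positive with probability α, and on that event its first positive value has the law of $U$. Thus ψ is the classical ruin probability, λ is the Lundberg coefficient, and $\mathbb EL=\alpha\tau/(1-\alpha)$.

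## 4 Properties of the Lifetime Cross-Subsidy

We first solve the one-period problem. All proofs are in the appendix. For $M\ge0$, put

$$
A(M)=\sum_kp_k(\mu_k-M)_+,\qquad B(M)=\sum_kp_k(\alpha M-\mu_k)_+ .
$$

**Proposition 4.1 (One-Period Premiums).** Let $0<\alpha\le1$.

(i) The α-FISP clips each $\mu_k$ to an interval $[\alpha M^*,M^*]$, and $s^*=A(M^*)=\alpha B(M^*)$.

(ii) The value $s^\circ$ is attained by clipping to an interval $[\alpha M^\circ,M^\circ]$ that contains $\bar\mu$. Moreover,
$$s^*\le s^\circ=A(M^\circ)=B(M^\circ)=\min_M\max\{A(M),B(M)\}.$$

The main result evaluates the sum over all periods.

**Theorem 4.2 (Lifetime Solidarity).** Let $0<\alpha<1$, and let $Z>0$ have finite mean.

(i) For every $K\ge2$,
$$
\frac{\alpha^2}{17}\,m_K\ \le\ \overline S_K^{\,*}\ \le\ \overline S_K^{\,\circ}\ \le\ \frac4\alpha\,m_K .
$$
In particular, both suprema are finite if and only if $\mathbb EZ^2<\infty$.

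(ii) If $\mathbb EZ^2<\infty$, then
$$
\lim_{K\to\infty}\frac{\overline S_K^{\,*}}{m_K}=\lim_{K\to\infty}\frac{\overline S_K^{\,\circ}}{m_K}=1 .
$$

**Remark 4.3.** By Proposition 4.1, $\sum_kp_k|f_k^*-\mu_k|=(1+1/\alpha)s^*$. Under Assumption 3.4 with finite variance, α-FISP therefore differs from the purely actuarial premium by a finite expected total over an infinite horizon, for every $\alpha<1$.

Ruin theory enters as follows. A small group $k$ is subsidized roughly when its expected loss exceeds $\bar\mu_t/\alpha$. Keep an account for that group which, in those periods, pays the claim and collects $\bar\mu_t/\alpha$. To an observer who does not know $D$, the account is an insurer with loss ratio α. The subsidy is roughly the expected deficit of the account indexed by the true $D$, and that deficit is at most the largest of the $K$ deficits.

For light tails there is a bound that also reflects how much the initial rating variables reveal.

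**Theorem 4.4 (Information Cost of Solidarity).** Let $0<\alpha<1$ and $\lambda>0$. Under Assumption 3.4, $\lambda\,\mathbb Es_t^\circ\le I(D;Y_t\mid\mathcal F_t)$ for every $t$, and

$$
S^*\le S^\circ\le\frac{H(D\mid\mathcal F_1)}{\lambda}.\tag{2}
$$

For each such α and $Z$, no constant smaller than $1/\lambda$ works for all $K$, even for $S^*$.

If records may be deleted, so that the $\mathcal F_t$ are arbitrary σ-fields satisfying Assumption 3.4, then

$$
\lambda\sum_{t\le T}\mathbb Es_t^\circ\le H(D\mid\mathcal F_1)+\sum_{t<T}\big[H(D\mid\mathcal F_{t+1})-H(D\mid\mathcal F_t,Y_t)\big].\tag{3}
$$

**Remark 4.5.** The bracket in (3) is the net information about $D$ lost at a renewal. To sustain an average subsidy $s$ per period, a look-back limit or a right to be forgotten must destroy at least $\lambda s$ nats per period in the long run. Better proxies at underwriting lower $H(D\mid\mathcal F_1)$ and so lower the bound (2).

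**Theorem 4.6 (Near the Solidarity End).** Let $\mathbb EZ^2<\infty$, and fix a law π on $\{1,\dots,K\}$. Take suprema over models that satisfy Assumption 3.4 and have $D\sim\pi$. Then

$$
\lim_{\alpha\uparrow1}(1-\alpha)\sup S^*=\lim_{\alpha\uparrow1}(1-\alpha)\sup S^\circ=\frac{\mathbb EZ^2}{2\,\mathbb EZ}\,H(\pi).
$$

**Corollary 4.7 (Pure Solidarity).** Fix a model satisfying Assumption 3.4 with $\mathbb EZ^2<\infty$, and suppose $C_T=\sum_{t\le T}\mathbb EY_t\to\infty$. At $\alpha=1$, the expected cross-subsidy up to time $T$ is at most $(1+o(1))\sqrt{\tau H(D)\,C_T}$. It is therefore a vanishing share of expected claims.

The models used for the lower bounds have group risks that change with time and history. In the classical credibility model, the dependence on $K$ disappears.

**Proposition 4.8 (Constant Risk Profiles).** Let $D$ be a function of a latent variable Θ. Suppose that, given Θ, the $Y_t$ are i.i.d. with mean ϑ and second moment at most $2\tau\vartheta$, where $\tau<\infty$. Suppose also that $\mathbb E[Y_t\mid\mathcal F_t,\Theta]=\vartheta$. Then $S^\circ\le2\tau/(\sqrt\alpha-\alpha)$ for every $K$ and every $0<\alpha<1$.

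## 5 Numerical Illustration

With two groups, (2) gives $S^\circ\le(\log2)/\lambda$. Under a policy limit $b$, we have $\lambda=x/b$, where $x>0$ solves $\alpha(e^x-1)=x$. For exponential $Z$, we have $\lambda=(1-\alpha)/\mathbb EZ$. The resulting bounds, rounded up, are:

| α | 1/3 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|
| Policy limit, in units of $b$ | 0.37 | 0.56 | 1.61 | 3.35 |
| Exponential claims, in units of $\mathbb EZ$ | 1.04 | 1.39 | 3.47 | 6.94 |

Take two equally large groups with unit claims, claim probabilities 0.1 and 0.3 per period, and $\alpha=0.8$. In the first period, $M^\circ=2/9$ and $s^\circ=7/180$. Repeating this static figure over 480 periods suggests a transfer of 18.7 claims per policyholder. With experience rating in each period, the transfer is at most 1.61 claims over any horizon.

The limit matters most when claims are numerous and small relative to lifetime cost. In low-frequency lines it may not bind within a human lifetime.

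## 6 Conclusion

With experience rating and claim sizes controlled by a law of finite variance, every $\alpha<1$ gives a finite lifetime budget for cross-subsidy. The largest such budget is determined by the ruin problem with loss ratio α. A regulator who wants a lasting transfer needs a further instrument, such as limits on the use of claims history or transfers between risk classes. Our results concern population-level premiums and a fixed set of policyholders. They do not cover estimation error or changes in demand.

## References

- Asmussen, S. and Albrecher, H. (2010). *Ruin Probabilities*, 2nd ed. World Scientific.
- Blier-Wong, C., Lauzier, J.-G. and Tsanakas, A. (2026). The price of solidarity in transferable-utility games. arXiv:2612.33234.
- Bühlmann, H. (1967). Experience rating and credibility. *ASTIN Bulletin* 4.
- Darling, D. A., Liggett, T. and Taylor, H. M. (1972). Optimal stopping for partial sums. *Annals of Mathematical Statistics* 43.
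- Donahue, K. and Barocas, S. (2021). Better together? How externalities of size complicate notions of solidarity and actuarial fairness. arXiv:2103.00347.
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O. and Zemel, R. (2012). Fairness through awareness. *ITCS*.
- Dwork, C. and Ilvento, C. (2019). Fairness under composition. *ITCS*.
- Gossner, O. (2011). Simple bounds on the value of a reputation. *Econometrica* 79.
- Hansen, W., Weber, S. and Wüthrich, M. V. (2026). Risk adequacy and anti-discrimination in insurance pricing: classification, aggregation, and transfers. arXiv:2610.32614.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.
- Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics* 27.
- Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.
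- Lim, H. B., Xu, M. and Zhou, K. Q. (2026). Fair pricing in long-term insurance: a unified framework. arXiv:2602.04791.
- Lindholm, M., Richman, R., Tsanakas, A. and Wüthrich, M. V. (2022). Discrimination-free insurance pricing. *ASTIN Bulletin* 52.
- Liu, L. T., Dean, S., Rolf, E., Simchowitz, M. and Hardt, M. (2018). Delayed impact of fair machine learning. *ICML*.
- Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability* 26. arXiv:1208.3164.
- Sason, I. and Verdú, S. (2016). $f$-divergence inequalities. *IEEE Transactions on Information Theory* 62.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the AMS* 82.
- Xu, R. et al. (2022). Regulatory instruments for fair personalized pricing. arXiv:2202.04245.
- Zhang, T., Liu, X. and Shi, P. (2026). α-Fair insurance pricing: a fairness continuum. arXiv:2606.14898.

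## Appendix A: Deferred Proofs

One-period statements are applied to a regular conditional law of $(D,Y_t)$ given $\mathcal F_t$. In any model of Definition 3.1, $I(D;Y_t\mid\mathcal F_t)\le H(D\mid\mathcal F_t)-H(D\mid\mathcal F_{t+1})$. Hence

$$
\sum_tI(D;Y_t\mid\mathcal F_t)\le H(D\mid\mathcal F_1)\le\log K.\tag{4}
$$

### A.1 Proposition 4.1 Proof

A vector is α-fair exactly when its entries lie in $[\alpha M,M]$ for some $M\ge0$. For fixed $M$, clipping minimizes the squared error. The clipped vector has cross-subsidy $A(M)$, expected profit $B(M)-A(M)$, and squared error

$$
\sum_kp_k\big[(\mu_k-M)_+^2+(\alpha M-\mu_k)_+^2\big].
$$

The derivative of this expression is $2(\alpha B-A)$. It is continuous, nondecreasing, nonpositive at zero and unbounded above, so a minimizer $M^*$ exists with $A(M^*)=\alpha B(M^*)$. The profit there is $(1-\alpha)B(M^*)\ge0$, so solvency holds automatically. Strict convexity in $f$ gives uniqueness. This proves (i).

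Likewise some $M^\circ$ satisfies $A(M^\circ)=B(M^\circ)$. Its clipped vector has mean $\bar\mu$, so $\bar\mu\in[\alpha M^\circ,M^\circ]$. Since $A$ is nonincreasing and $B$ is nondecreasing,

$$
A(M^\circ)=\min_M\max(A,B)\ge\min_M\max(A,\alpha B)=s^*.
$$

Finally, if $f$ breaks even and has entries in $[\alpha M,M]$, then $\sum p_k(\mu_k-f_k)_+=\sum p_k(f_k-\mu_k)_+\ge\max\{A(M),B(M)\}$. This proves (ii). ∎

### A.2 Auxiliary Lemmas

In Lemmas A.1–A.3, $U$ may be any strictly positive random variable.

**Lemma A.1.** Let $Y\ge0$ satisfy $\mathbb E(Y-u)_+\le m\,\mathbb P(U>u)$ for all $u\ge0$. Let $\varphi:\mathbb R\to\mathbb R$ be convex with right derivative $\varphi'$. If $\mathbb EY=m$, or if φ is nondecreasing, then $\mathbb E\varphi(Y)\le\varphi(0)+m\,\mathbb E\varphi'(U)$.

*Proof.* For $y\ge0$,
$$\varphi(y)=\varphi(0)+\varphi'(0)y+\int_{(0,\infty)}(y-u)_+\,d\varphi'(u).$$
Taking $u=0$ in the hypothesis gives $\mathbb EY\le m$, so in both cases $\varphi'(0)\mathbb EY\le\varphi'(0)m$. The integral has expectation at most $m\int\mathbb P(U>u)\,d\varphi'(u)\le m(\mathbb E\varphi'(U)-\varphi'(0))$. ∎

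**Lemma A.2.** Let $(D,Y)$ satisfy $Y\ge0$ and $\mathbb E(Y-u)_+\le\bar\mu\,\mathbb P(U>u)$ for all $u\ge0$, where $\bar\mu=\mathbb EY$. Put $G(r)=\mathbb Ee^{rU}$.

(i) If $r>0$ and $\alpha G(r)\le1$, then $rs^\circ\le I(D;Y)$.

(ii) If $\mathbb EU<\infty$ and $0<\gamma<1$, then $\sum_kp_k(\gamma\bar\mu-\mu_k)_+\le I(D;Y)\,\mathbb EU/(1-\gamma)$.

*Proof.* Let $d_k\ge0$ be the relative entropy of the law of $Y$ given $D=k$ with respect to the law of $Y$. Then $I(D;Y)=\sum p_kd_k$. For real ρ with $G(\rho)<\infty$, Lemma A.1 gives $\mathbb Ee^{\rho Y}\le1+\bar\mu\rho G(\rho)$. The Donsker–Varadhan inequality then gives

$$
d_k\ge\rho\mu_k-\log\mathbb Ee^{\rho Y}\ge\rho\mu_k-\bar\mu\rho G(\rho).\tag{5}
$$

(i) Assume $s^\circ>0$. The sets $J_+=\{k:\mu_k>M^\circ\}$ and $J_-=\{k:\mu_k<\alpha M^\circ\}$ have positive masses $a_+$ and $a_-$, and

$$
\sum_{J_+}p_k\mu_k=a_+M^\circ+s^\circ,\qquad\sum_{J_-}p_k\mu_k=\alpha a_-M^\circ-s^\circ .
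$$

Choose $x\in(0,1)$ with $xa_+=(1-x)\alpha a_-$. Apply (5) with $\rho=rx$ on $J_+$, with $\rho=rx-r$ on $J_-$, and with $\rho=0$ elsewhere. The terms containing $M^\circ$ cancel, leaving

$$
I(D;Y)\ge rs^\circ+\bar\mu r(1-x)a_-\big[G(rx-r)-\alpha G(rx)\big].
$$

Since $\log G$ is convex, $G(rx)/G(rx-r)\le G(r)/G(0)\le1/\alpha$. So the bracket is nonnegative.

(ii) Put $r=(1-\gamma)/\mathbb EU$. Then $G(-r)\ge1-r\,\mathbb EU=\gamma$. With $\rho=-r$, (5) and $d_k\ge0$ give $d_k\ge r(\gamma\bar\mu-\mu_k)_+$. Average over $k$. ∎

**Lemma A.3.** Let $0<\beta<1$ and $\mathbb EU<\infty$. In a model of Definition 3.1, suppose that integrable, $\mathcal F_t$-measurable $c_t\ge0$ satisfy $\mathbb E_t(Y_t-u)_+\le\beta c_t\,\mathbb P(U>u)$ for all $u\ge0$. Then

$$
\sum_t\mathbb E\sum_kp_{k,t}(\mu_{k,t}-c_t)_+\le m_K(\beta),
$$

where $m_K(\beta)$ is built from β and $U$ as in Definition 3.5.

*Proof.* Put $W_{k,T}=\sum_{t\le T}\mathbf 1\{\mu_{k,t}>c_t\}(Y_t-c_t)$. Conditioning on $(\mathcal F_t,D)$ shows that the first $T$ terms of the left side sum to $\mathbb EW_{D,T}$. Let the $L_k$ be independent geometric sums with parameter β, and define

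$$
\Phi(w)=\mathbb E\max_k(w_k+L_k),\qquad w\in\mathbb R^K .
$$

Then Φ is Lipschitz, $\Phi(w)\ge\max_kw_k$, and $\Phi(0)=m_K(\beta)$. It suffices to show that $\Phi(W_T)$ is a supermartingale.

Condition on $\mathcal F_t$. This fixes $w=W_{t-1}$, $c=c_t$ and $J=\{k:\mu_{k,t}>c\}$. We may assume $J\neq\emptyset$. Put $X=\max_{k\in J}(w_k+L_k)$ and $X'=\max_{k\notin J}(w_k+L_k)$, with $\max\emptyset=-\infty$. The function

$$
\varphi(y)=\Phi(w+y\mathbf 1_J)=\mathbb E\max(X+y,X')
$$

is convex and nondecreasing, with right derivative $\varphi'(y)=\mathbb P(X+y\ge X')$.

Write $L_k=\xi_k(U_k+L_k')$, where $\xi_k$ is Bernoulli(β), $U_k\sim U$, $L_k'\sim L_k$, and all are independent. Let $j$ be the first maximizer of $w_k+L_k'$ over $J$. The pair $(\xi_j,U_j)$ is independent of the $L_k'$. On $\{\xi_j=1\}$ we have $X\ge w_j+L_j'+U_j$, and $w_j+L_j'$ has the law of $X$. Therefore, with $U$ independent of $X$,

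$$
\mathbb P(X\ge x)\ge\beta\,\mathbb P(X+U\ge x)\quad\text{for all }x .
$$

Since $X'$ is independent of $X$, it follows that $\beta\,\mathbb E\varphi'(y+U)\le\varphi'(y)$ for all $y$. Lemma A.1 and convexity now give

$$
\mathbb E_t\Phi(W_t)=\mathbb E_t\varphi(Y_t-c)\le\varphi(-c)+\beta c\,\mathbb E\varphi'(U-c)\le\varphi(-c)+c\,\varphi'(-c)\le\varphi(0)=\Phi(w).\qquad∎
$$

**Lemma A.4.** In the setting of Definition 3.5, let $\tau<\infty$.

(i) $m_K\ge\mathbb EL\cdot\log K$, and $\mathbb E(L-\mathbb EL)_+\ge\mathbb EL/e$.

(ii) If $0<q<1$ and $(1-\beta)/\beta=q(1-\alpha)/\alpha$, then $m_K(\beta)\le m_K(\alpha)/q$.

(iii) $\liminf_{K\to\infty}m_K/\log K\ge1/\lambda$, where $1/0=\infty$.

*Proof.* (i) The geometric variable $N$ is Poisson with random mean $\Gamma\alpha/(1-\alpha)$, where Γ is standard exponential. Thus $\mathbb E[L\mid\Gamma]=\Gamma\,\mathbb EL$. Apply Jensen's inequality, using $\mathbb E\max_{k\le K}\Gamma_k=\sum_{k\le K}1/k$ and $\mathbb E(\Gamma-1)_+=1/e$.

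(ii) Take $K$ independent geometric sums with parameter β, and keep each summand independently with probability $q$. By the mixed Poisson representation, the thinned sums are independent geometric sums with parameter α. Their conditional means are $q$ times the original sums. Jensen's inequality gives $m_K(\alpha)\ge q\,m_K(\beta)$.

(iii) Restarting the walk (1) at its first passage above $u$ gives the standard inequality $\psi(u+v)\ge\psi(u)\psi(v)$. Fix $r>\lambda$. Some $u_0>0$ has $\psi(u_0)\ge e^{-ru_0}$. Otherwise $\mathbb Ee^{r'L}$ would be finite for $\lambda<r'<r$, whereas

$$
\mathbb Ee^{r'L}=(1-\alpha)\sum_{n\ge0}(\alpha\,\mathbb Ee^{r'U})^n=\infty.
$$

Hence $\psi(u)\ge e^{-r(u+u_0)}$ for all $u>0$. For $u=(1-\delta)(\log K)/r$ with $0<\delta<1$, this gives $K\psi(u)\to\infty$. So $m_K\ge u(1-e^{-K\psi(u)})=(1-o(1))u$. Let $\delta\downarrow0$ and $r\downarrow\lambda$. ∎

### A.3 Theorem 4.2 Proof

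The middle inequality in (i) follows from Proposition 4.1. Since $\mathbb EL\le m_K\le K\,\mathbb EL$, the quantity $m_K$ is finite exactly when $\mathbb EZ^2$ is.

**Step 1: upper bounds.** We may assume $\tau<\infty$. Take $q$ and β as in Lemma A.4(ii), and put $\gamma=\alpha/\beta$. Then $1-\gamma=(1-\alpha)(1-q)$. By Proposition 4.1,

$$
s_t^\circ\le A(\bar\mu_t/\beta)+B(\bar\mu_t/\beta).
$$

Sum the first term using Lemma A.3 with $c_t=\bar\mu_t/\beta$, followed by Lemma A.4(ii). Sum the second using Lemma A.2(ii) and (4). With $\ell_K=\tau\log K/(1-\alpha)$, this gives

$$
\overline S_K^{\,\circ}\le\inf_{0<q<1}\Big(\frac{m_K}q+\frac{\ell_K}{1-q}\Big)=\big(\sqrt{m_K}+\sqrt{\ell_K}\big)^2.\tag{6}
$$

By Lemma A.4(i), $\ell_K\le m_K/\alpha$, so $\overline S_K^{\,\circ}\le4m_K/\alpha$.

If $\lambda=0$, then $\ell_K=o(m_K)$ by Lemma A.4(iii), and (6) gives $\overline S_K^{\,\circ}\le(1+o(1))m_K$. If $\lambda>0$, then $\alpha\,\mathbb Ee^{\lambda U}\le1$ by monotone convergence. Lemma A.2(i), (4) and Lemma A.4(iii) then give $\overline S_K^{\,\circ}\le(\log K)/\lambda\le(1+o(1))m_K$.

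**Step 2: a one-period lower bound.** Put $g_k=p_k(\mu_k-\bar\mu/\alpha)_+$. By Jensen's inequality, $s^*=\alpha B(M^*)\ge\alpha(\alpha M^*-\bar\mu)$, so $M^*\le\bar\mu/\alpha+s^*/\alpha^2$. Substituting this into $s^*\ge p_k(\mu_k-M^*)$ gives $s^*\ge g_k/(1+p_k/\alpha^2)$. In particular,

$$
s^*\ge\frac{\alpha^2}2\,g_k\qquad\text{and}\qquad s^*\ge g_k-\frac{p_kg_k}{\alpha^2}.\tag{7}
$$

**Step 3: the construction.** Fix $u\ge0$ and $0<\nu<1$, and let $n=K-1$. Let the $Y_t$ be i.i.d., each a copy of $Z$ with probability ν and zero otherwise. Let $\mathcal F_t=\sigma(Y_1,\dots,Y_{t-1})$. Then $\bar\mu=\nu\,\mathbb EZ$, and Assumption 3.4 holds with equality.

Take $n$ consecutive blocks of $\lceil\nu^{-2}\rceil$ periods. In block $k$, add up the terms $Y_t-\bar\mu/\alpha$ until the sum first exceeds $u$ or the block ends. Call the result $V_k^\nu$, and set $V_K^\nu=0$. Let $D$ be the first index maximizing $V_k^\nu$. This specifies a joint law, which can equally be generated by drawing $D$ first and then each loss given $D$ and the past.

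In the rest of this step, $t$ ranges over the $n$ blocks. Let $k(t)$ be the block containing $t$, and let $h_t$ indicate that its sum is still running. Since $h_t$ is $\mathcal F_t$-measurable,

$$
\mathbb E\max_{k\le K}V_k^\nu=\sum_t\mathbb E\big[h_t\mathbf 1\{D=k(t)\}(Y_t-\bar\mu/\alpha)\big]\le\sum_t\mathbb Eg_{k(t),t}.\tag{8}
$$

Next we bound the correction term in (7). Write $k=k(t)$, $a=p_{k,t}$, $v_t=\mathbb E_t(p_{k,t+1}-a)^2$ and $\theta=(1-\alpha)/\alpha$. Suppose $\tau<\infty$. Since $\mathbb EY_t^2=2\tau\bar\mu$, the Cauchy–Schwarz inequality gives

$$
a(\mu_{k,t}-\bar\mu)=\mathbb E_t[(p_{k,t+1}-a)Y_t]\le\sqrt{2\tau\bar\mu v_t}.
$$

Hence

$$
a\,g_{k,t}\le\big(a\sqrt{2\tau\bar\mu v_t}-\theta\bar\mu a^2\big)_+\le\frac{\tau v_t}{2\theta}.
$$

The posteriors are martingales, so orthogonality of increments gives $\sum_t\mathbb Ev_t\le\sum_k\mathbb Ep_{k,\infty}^2\le1$. The correction terms therefore have expected total at most $C=\tau/(2\alpha(1-\alpha))$.

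Now let $\nu\downarrow0$. Let $V$ be the value of the walk (1) at its first passage above $u$, with $V=0$ if there is none. Within a block, realize the gaps between claims as $\lceil\Gamma_i/|\log(1-\nu)|\rceil$. The unstopped sum at the $j$-th claim then converges to $R_j$, and that claim occurs at time $O(1/\nu)$. Passage can occur only at a claim, and almost surely $R_j\ne u$ for all $j\ge1$. Hence $V_k^\nu\to V_k$ on $\{V_k>0\}$, where $V_1,\dots,V_n$ are independent copies of $V$.

Put $\omega(u)=\mathbb E\max_{k\le n}V_k$. Since $\max_{k\le K}V_k^\nu\ge0$, Fatou's lemma applies. With (7) and (8), it gives

$$
\overline S_K^{\,*}\ge\frac{\alpha^2}2\,\omega(u),\qquad\text{and}\qquad\overline S_K^{\,*}\ge\omega(u)-C\ \text{ if }\tau<\infty.\tag{9}
$$

**Step 4: the lower bound in (i).** If $\tau=\infty$, then $\omega(0)\ge\alpha\,\mathbb EU=\infty$, and we are done. So let $\tau<\infty$.

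Realize $L$ as $\sup_jR_j$. On $\{L>u\}$, the strong Markov property gives $L=V+L'$, where $L'$ is an independent copy of $L$. Therefore

$$
\mathbb EV=\mathbb E(L-u)_++(u-\mathbb EL)\psi(u).\tag{10}
$$

Since $U$ has a density, ψ is continuous on $[0,\infty)$. Take the least $u\ge\mathbb EL$ with $\psi(u)\le1/n$. Either $u=\mathbb EL$ or $n\psi(u)=1$. In both cases (10) gives

$$
n\,\mathbb EV=n\,\mathbb E(L-u)_++u-\mathbb EL\ge m_n-\mathbb EL\ge m_K-2\,\mathbb EL .
$$

Restricting to the event that exactly one $V_k$ is positive,

$$
\omega(u)\ge n(1-\psi(u))^{n-1}\,\mathbb EV\ge(m_K-2\,\mathbb EL)/e .
$$

Also $\omega(\mathbb EL)\ge\mathbb EL/e$, by (10) and Lemma A.4(i). Adding twice this bound to the previous one gives $3\sup_u\omega(u)\ge m_K/e$. Now use (9) and $6e<17$.

**Step 5: the lower bound in (ii).** We have $m_K\to\infty$, $m_K\le K\,\mathbb EL$ and $\psi(0)=\alpha$. So for large $K$ we can choose $u$ with $n\psi(u)=\log m_K$.

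The event $\Omega_0=\{\max_{k\le n}L_k\le u\}$ has probability at most $1/m_K$. Conditioning a variable to be small cannot raise its mean, so $\mathbb E[\max_{k\le n}L_k;\Omega_0]\le m_n/m_K\le1$. Outside $\Omega_0$,

$$
\max_{k\le n}L_k\le\max_{k\le n}V_k+\sum_{k\le n}\mathbf 1\{L_k>u\}L_k'.
$$

Taking expectations gives $m_n\le1+\omega(u)+\mathbb EL\cdot\log m_K$. By (9) and $m_n\ge m_K-\mathbb EL$, we get $\overline S_K^{\,*}\ge m_K-O(\log m_K)$. Together with Step 1, this proves (ii). ∎

### A.4 Theorem 4.4 Proof

Apply Lemma A.2(i) with $r=\lambda$ conditionally on $\mathcal F_t$, and take expectations:

$$
\lambda\,\mathbb Es_t^\circ\le I(D;Y_t\mid\mathcal F_t)=H(D\mid\mathcal F_t)-H(D\mid\mathcal F_t,Y_t).
$$

This uses no relation between different σ-fields. Summing over $t\le T$ and dropping $-H(D\mid\mathcal F_T,Y_T)$ gives (3). For increasing σ-fields, (4) gives (2). Finally, Theorem 4.2(ii) and Lemma A.4(iii) give $\overline S_K^{\,*}\ge(1-o(1))(\log K)/\lambda$. Since $H(D\mid\mathcal F_1)\le\log K$, the constant is optimal. ∎

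### A.5 Theorem 4.6 Proof

Write $\varepsilon=1-\alpha$.

**Step 1: upper bound.** Fix $0<\delta<1$, and put

$$
z=\delta\tau/\varepsilon,\qquad\alpha'=\alpha+\delta\varepsilon,\qquad c_t=\delta\varepsilon\bar\mu_t .
$$

Since $\mathbb EU<\infty$, we have $\mathbb P(U>z)=o(\varepsilon)$ and $\mathbb E(U-z)_+=o(1)$ as $\varepsilon\downarrow0$. Split the loss into $Y_t'=\min(Y_t,z)$ and $Y_t''=(Y_t-z)_+$, and mark their conditional means in the same way.

For $u<z$,

$$
\mathbb E_t(Y_t'-u)_+\le\bar\mu_t\mathbb P(U>u)-\bar\mu_t''\le\bar\mu_t'\,\mathbb P(U>u),
$$

and the left side vanishes for $u\ge z$. So Lemma A.2 applies to $Y_t'$ with $U'=\min(U,z)$. For $r=(1-\delta)e^{-\delta}\varepsilon/\tau$ we have $rz\le\delta$, and

$$
\mathbb Ee^{rU'}\le1+r\tau e^{rz}\le1+(1-\alpha')\le1/\alpha'.
$$

Let $s_t'$ and $M_t'$ be the break-even subsidy and cap for $Y_t'$ at level $\alpha'$. Lemma A.2(i) and (4) give $\sum_t\mathbb Es_t'\le H(\pi)/r$.

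If $\mathbb P(U>z)=0$, then $Y_t''=0$. Otherwise, for small ε, Lemma A.3 applies to $Y_t''$ and $c_t$, with $\beta=\mathbb P(U>z)/(\delta\varepsilon)=o(1)$ and with the law of $U-z$ given $U>z$. Bounding the maximum by the sum,

$$
\sum_t\mathbb E\sum_kp_{k,t}(\mu_{k,t}''-c_t)_+\le\frac{K\,\mathbb E(U-z)_+}{\delta\varepsilon(1-\beta)}=o(1/\varepsilon).
$$

To combine the two parts, take $M=M_t'+c_t$. For small ε we have $M_t'\ge\bar\mu_t'\ge\alpha\bar\mu_t$, and hence $\alpha M\le\alpha'M_t'$. Since $\mu_{k,t}\ge\mu_{k,t}'$, this gives $B(M)\le s_t'$. Also $A(M)\le s_t'+\sum_kp_{k,t}(\mu_{k,t}''-c_t)_+$. By Proposition 4.1(ii), uniformly over models,

$$
\varepsilon S^\circ\le\frac{e^\delta}{1-\delta}\,\tau H(\pi)+o(1).
$$

Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$.

**Step 2: lower bound.** Fix $0<\nu<1$ and a new level $z>0$. Let $Y$ be a copy of $Z$ with probability ν and zero otherwise. Write $Q$ for its law and $\bar\mu$ for its mean. Put

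$$
\chi(y)=\min(y,z)-\mathbb E\min(Y,z),\qquad\sigma=\mathbb E[Y\chi(Y)],\qquad\kappa=2\varepsilon\bar\mu/\sigma .
$$

Both $(Y-z)_+$ and $\chi(Y)$ are nondecreasing in $Y$, so $\sigma\ge\mathbb E\chi(Y)^2>0$. Take $\varepsilon<1/2$ so small that $\kappa z<1$.

Draw $D\sim\pi$, and let $\mathcal F_t$ be generated by past losses. Let $k=k(t)$ cycle through the groups, and put $a=p_{k,t}$. Given $D$ and the past, draw $Y_t$ with density

$$
1+\kappa(\mathbf 1\{D=k\}-a)\chi(y)
$$

with respect to $Q$. The law of $Y_t$ given $\mathcal F_t$ is $Q$, so Assumption 3.4 holds. Group $k$ has mean $\mu_+=\bar\mu+2\varepsilon\bar\mu(1-a)$. All other groups have mean $\mu_-=\bar\mu-2\varepsilon\bar\mu a$.

Proposition 4.1 gives $s_t^*\ge a(\mu_+-M^*)$ and $s_t^*\ge\alpha(1-a)(\alpha M^*-\mu_-)$. Add these with weights $\alpha^2(1-a)$ and $a$, whose sum is at most one:

$$
s_t^*\ge\alpha a(1-a)(\alpha\mu_+-\mu_-)\ge\alpha(2\alpha-1)\,\varepsilon\bar\mu\,a(1-a).
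$$

For $|x|\le\kappa z$ we have $(1+x)\log(1+x)-x\le x^2/(2(1-\kappa z))$. Therefore

$$
I(D;Y_t\mid\mathcal F_t)\le\frac{\kappa^2\sigma\,\mathbb E[a(1-a)]}{2(1-\kappa z)}=\frac{2\varepsilon^2\bar\mu^2\,\mathbb E[a(1-a)]}{\sigma(1-\kappa z)} .
$$

By Bayes' rule, $p_{k,t+1}-a=\kappa a(1-a)\chi(Y_t)$. A bounded martingale converges and has summable expected squared increments. So $\sum_t\mathbb E[a^2(1-a)^2]<\infty$, and every posterior converges to 0 or 1. Hence $H(D\mid\mathcal F_t)\to0$, and the chain rule gives $\sum_tI(D;Y_t\mid\mathcal F_t)=H(\pi)$. Combining the last two displays,

$$
\varepsilon S^*\ge\alpha(2\alpha-1)(1-\kappa z)\frac{\sigma}{2\bar\mu}H(\pi).
$$

Let $\varepsilon\downarrow0$, so that $\kappa\to0$. Then let $z\to\infty$, so that $\sigma/\bar\mu\to\operatorname{Var}(Y)/\bar\mu=2\tau-\nu\,\mathbb EZ$. Finally let $\nu\downarrow0$. The lower bound tends to $\tau H(\pi)$, and $S^*\le S^\circ$ completes the proof. ∎

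### A.6 Corollary 4.7 Proof

The case $H(D)=0$ is trivial. Let $f$ be the break-even clipped premium at level $\alpha=1-\varepsilon$. It has mean $\bar\mu$, and its entries lie in an interval of length $\varepsilon M^\circ\le\varepsilon\bar\mu/\alpha$. Its standard deviation is at most half that length, so

$$
\sum_kp_k(f_k-\bar\mu)_+=\tfrac12\sum_kp_k|f_k-\bar\mu|\le\frac{\varepsilon\bar\mu}{4\alpha}.
$$

The subsidy under pure solidarity is $\sum_kp_k(\mu_k-\bar\mu)_+$, which is therefore at most $s^\circ+\varepsilon\bar\mu/(4\alpha)$. By Theorem 4.6, its expected total up to time $T$ is at most $(1+o(1))\big(\tau H(D)/\varepsilon+\varepsilon C_T/4\big)$ as $\varepsilon\downarrow0$, uniformly in $T$. Take $\varepsilon=2\sqrt{\tau H(D)/C_T}$. ∎

### A.7 Proposition 4.8 Proof

Let $W_n$ be a random walk whose i.i.d. steps have mean $-d<0$ and finite variance $v$. Spitzer's (1956) identity and Kingman's (1962) bound state that

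$$
\sum_{n\ge1}\frac{\mathbb E(W_n)_+}n=\mathbb E\sup_{n\ge0}W_n\le\frac v{2d}.
$$

Put $\beta=\sqrt\alpha$, and let $\bar Y_n$ be the average of the first $n$ losses. In period $n+1$, use $M=\bar Y_n/\beta$ in Proposition 4.1(ii). Since $\mu_{D,t}=\mathbb E[\vartheta\mid\mathcal F_t,D]$, Jensen's inequality gives

$$
\mathbb Es_{n+1}^\circ\le\beta^{-1}\,\mathbb E(\beta\vartheta-\bar Y_n)_++\beta\,\mathbb E(\bar Y_n-\vartheta/\beta)_+ .
$$

Apply the random walk bound conditionally on Θ, noting that both terms vanish when $\vartheta=0$. The two terms sum over $n$ to at most $\tau/(\beta(1-\beta))$ and $\beta^2\tau/(1-\beta)$, respectively.

In the first period, $\mathbb Es_1^\circ\le\mathbb E\vartheta\le2\tau$, because $\vartheta^2\le2\tau\vartheta$. Hence

$$
S^\circ\le\tau\,\frac{1+2\beta-2\beta^2+\beta^3}{\beta(1-\beta)}\le\frac{2\tau}{\beta(1-\beta)},
$$

since the numerator is increasing on $[0,1]$ and equals 2 at $\beta=1$. ∎
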